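# Lower Bounds for the n-Slack Cutting Plane Method: Shuffling Once Is Not Enough

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Saha and Vishwanathan showed that cutting plane methods which keep a single model of the empirical risk can need $\Omega(1/\epsilon)$ iterations to train a Support Vector Machine (SVM) to accuracy $\epsilon$. We determine how far such bounds extend to SVM-Struct, the $n$-slack method, which keeps one model per example and re-solves its quadratic program exactly after every new cut. Fix the regularization constant and a bound on the data, and let the method's tolerance be at most $\epsilon/2$. If every pass uses the same order, SVM-Struct can need $\Omega(1/\epsilon)$ passes on a binary problem with three distinct points in the plane, and this is tight. The order need not be adversarial: the bound holds with high probability for i.i.d. samples of size $\Omega(\epsilon^{-1}\log(1/\epsilon))$ from a distribution that depends on $\epsilon$. A single bounded distribution of binary examples can force a nonincreasing number $h(\epsilon)$ of passes, for all small $\epsilon$ and large samples, if and only if $\int_0^1h<\infty$. In contrast, with reshuffling before every pass, $O(\log(1/\epsilon))$ passes suffice in expectation on every binary training set of size $\Omega(1/\epsilon)$.

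## 1 Introduction

A linear SVM is trained by solving

$$\min_{\mathbf w}\ J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\frac1n\sum_{i=1}^n\ell_i(\mathbf w).\tag{1}$$

In binary classification $\ell_i(\mathbf w)=[1-\langle\mathbf w,\mathbf z_i\rangle]_+$, where $\mathbf z_i:=y_i\mathbf x_i$. In structured prediction $\ell_i$ is a maximum of finitely many affine functions, one of which is zero.

Cutting plane methods (CPM) for (1) come in two kinds. The *1-slack* methods, SVM-Perf [1] and BMRM [2], model the average loss. They converge in $O(1/\epsilon)$ iterations [2], and Zhang, Saha and Vishwanathan [3] proved matching lower bounds (see also [4]). When the inner problem is handled by a line search, their counter example is one dimensional. When it is solved exactly (qp-bmrm), their examples need a dimension and data norms that grow with $1/\epsilon$, as well as a particular subgradient at every step.

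The older *$n$-slack* method, SVM-Struct, of Tsochantaridis et al. [5] models each loss separately. It adds at most $O(n/\epsilon+1/\epsilon^2)$ cuts [5]. The closest lower bound we know of is the example of Joachims et al. [6], which needs a growing number of classes. One might expect binary problems to be easy for this method, since one cut reveals a hinge loss completely and all cuts are kept.

We show that binary problems in the plane are already as hard as any. Throughout we use the stronger of the two standard assumptions considered in [3]:

- **A1:** Every affine piece of every $\ell_i$ has a slope of norm at most $R$. For binary problems, $\|\mathbf x_i\|\le R$.

With $N:=R^2/(\lambda\epsilon)$, our first example shows that the worst case number of passes is $\Theta(N)$ when $\lambda\le R^2/6$ and $\epsilon$ is small. That example is sorted, which raises the main question of this paper: does the lower bound survive shuffling the data?

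It survives a single shuffle. For a fixed $\lambda$, we give a distribution on three points for which the first pass itself sorts the examples that it leaves unused. An extension of this construction identifies exactly the rates which one distribution can force at all small accuracies. The bound does not survive a fresh shuffle before every pass, and on the same training sets the two schedules differ exponentially.

Effects of ordering are known for other solvers. Cyclic coordinate descent can be slower than its randomized version by a factor polynomial in the dimension [7], and random permutations repair the standard bad example [8]. For stochastic gradient descent, one shuffle and repeated shuffles give different polynomial rates [9]. For dual coordinate ascent on SVMs, slow convergence under a fixed order was observed experimentally in [10]. None of these methods re-optimizes over everything it has seen.

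**Notation:** We write $[x]_+:=\max(x,0)$ and $J^*:=\min J$. A point $\mathbf w$ is *$\epsilon$ accurate* if $J(\mathbf w)-J^*\le\epsilon$.

Section 2 reviews the algorithm and Section 3 defines the lower bounds, which are constructed in Section 4. Section 5 analyzes reshuffling, and Section 6 concludes. Two proofs are deferred to the appendices.

## 2 SVM-Struct

The method keeps a lower model $\hat\ell_i\le\ell_i$ for each example. Its iterate is always the minimizer of

$$\hat J(\mathbf w):=\frac\lambda2\|\mathbf w\|^2+\frac1n\sum_{i=1}^n\hat\ell_i(\mathbf w).$$

We study the version in [5] with full re-optimization.

> **Algorithm 1:** SVM-Struct with tolerance $\delta\ge0$.
>
> 1. Set $\mathbf w=\mathbf 0$ and $\hat\ell_i\equiv0$ for all $i$.
> 2. (One *pass*.) For $i=1,\dots,n$: if $\ell_i(\mathbf w)>\hat\ell_i(\mathbf w)+\delta$, replace $\hat\ell_i$ by its maximum with a piece of $\ell_i$ that is active at $\mathbf w$, and set $\mathbf w\leftarrow\operatorname{argmin}\hat J$.
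> 3. Repeat step 2 until a pass changes nothing.

For binary problems $\hat\ell_i$ is either $0$ or $\ell_i$. The state is therefore the *working set* $S$ of examples added so far, and no subgradient has to be chosen. An example outside $S$ is *added* if its loss exceeds $\delta$ when it is visited, and is *skipped* otherwise.

Let $\mathbf w_k$ be the iterate after pass $k$, with $\mathbf w_0=\mathbf 0$ and the sequence held constant after termination. Let $T(\epsilon)$ be the index of the pass in which an $\epsilon$ accurate iterate first appears. Iterates in the middle of a pass count as well.

**Theorem 1** *Suppose **A1** holds. For every order of the examples:*

*(a) If $\delta\le\epsilon/2$, then $T(\epsilon)\le24N+1$, for binary and structured losses alike.*

*(b) For binary problems with $\delta=0$,*
$$\int_0^\infty T(\epsilon)\,d\epsilon\ \le\ \sum_{k\ge0}\big(J(\mathbf w_k)-J^*\big)\ \le\ \Big(1+R\sqrt{2/\lambda}\Big)^2.$$

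The proof is in Appendix A. Part (a) applies the kind of recursion used for BMRM in [2] to a whole pass.

## 3 Upper and Lower Bounds

Following [3], a *weak lower bound* (WLB) may use a different problem for each $\epsilon$, whereas a *strong lower bound* (SLB) uses one problem for all $\epsilon$.

On a binary training set with $\delta\le\epsilon$ we always have $T(\epsilon)\le n$. Indeed, a pass which adds nothing certifies accuracy $\delta$, and only $n$ additions are possible. No finite binary training set can therefore give an unbounded SLB, and we fix the distribution of the data instead.

- **Strong lower bound.** A nonincreasing function $h:(0,1]\to[0,\infty)$ is an SLB if there are $\lambda>0$ and a distribution of binary examples with bounded support such that, for all sufficiently small $\epsilon$ and every $\delta\in[0,\epsilon]$, an i.i.d. sample of size $n$ satisfies
$$\Pr\big[T(\epsilon)\ge h(\epsilon)\big]\to1\qquad\text{as }n\to\infty.$$

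Shuffling an i.i.d. sample does not change its law. Lower bounds for such samples hence apply to a solver that shuffles once before it starts.

| Order of the examples | Upper bound | WLB | SLB |
|---|---|---|---|
| Worst fixed order | $O(N)$ | $\Omega(N)$ | |
| Shuffled once | $O(N)$ | $\Omega(1/\epsilon)$ for fixed $\lambda,R$ | exactly the integrable $h$ |
| Reshuffled every pass | $O(\log\frac1\epsilon+\sqrt{N/n})$ expected | | |

Table 1: Passes of SVM-Struct on binary problems under **A1**. The theorems give the parameter ranges.

## 4 Constructing Lower Bounds

Each construction uses two points $A$ and $B$ whose margin constraints are in slight conflict until many copies of both have been added. A few new copies of $A$ move the iterate far enough to hide all the other copies of $A$, at the expense of $B$, and conversely. If the unused copies of $A$ and $B$ lie in separate parts of the list, the algorithm gets only one such exchange per pass.

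We specify only the vectors $\mathbf z_i$. To obtain two classes, label $A$ negative and all other points positive.

### 4.1 Weak Lower Bounds for Sorted Data

Let $s=5\epsilon$ and $q=\lfloor N/36\rfloor$. List $q$ copies of $O$, then $q$ copies of $A$, then $q$ copies of $B$, where

$$O=\big(0,\sqrt{3\lambda}\big),\qquad A=\Big(\tfrac R{\sqrt2},(1-s)\sqrt{3\lambda}\Big),\qquad B=\Big(-\tfrac R{\sqrt2},(1-s)\sqrt{3\lambda}\Big).$$

**Theorem 2** *Let $\lambda\le R^2/6$, $\epsilon\le1/40$ and $\delta\le\epsilon$. This training set satisfies **A1**, and $T(\epsilon)>N/144$.*

**Proof** The squared norms are at most $R^2/2+3\lambda\le R^2$. Put $u=Rw_1/\sqrt2$, $t=\sqrt{3\lambda}\,w_2$ and $g=1-(1-s)t$. Then

$$J=\frac{\lambda u^2}{R^2}+\frac{t^2}6+\frac13\Big([1-t]_++[g-u]_++[g+u]_+\Big).$$

For $t\le1$ we have $J\ge t^2/6+2g/3\ge1/6+2s/3$, since the middle expression decreases in $t$. At $u=0$, $t=1/(1-s)$ all losses vanish, so $J^*\le\frac1{6(1-s)^2}\le\frac16+\frac{5s}{12}$, where we used $s\le1/8$. Every point with $t\le1$ thus has gap at least $s/4>\epsilon$.

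Let $k_O,k_A,k_B$ count the copies in $S$. The optimality conditions for $\hat J$ are

$$u=\frac{R^2}{6\lambda q}(\theta_Ak_A-\theta_Bk_B),\qquad t=\frac{\theta_Ok_O+(1-s)(\theta_Ak_A+\theta_Bk_B)}q.\tag{2}$$

Each $\theta\in[0,1]$ equals $1$ if the corresponding margin is below one, and $0$ if it is above one. In particular $t\le1$ as long as $k_A+k_B\le q$.

The first pass adds copies of $O$ until $k_O/q\ge1-\delta$. From then on (2) gives $t\ge1-\epsilon$, and hence $g\le6\epsilon$.

Suppose $k_A>k_B$ and $A$ has positive loss. Then (2) gives $u\ge R^2/(6\lambda q)\ge6\epsilon\ge g$, so the loss of $A$ is zero, a contradiction. Thus $A$ is added only when $k_A\le k_B$, and by symmetry $B$ is added only when $k_B\le k_A$. It follows that $|k_A-k_B|\le1$ throughout, and each pass adds at most two copies of each. So $t\le1$ during the first $\lfloor q/4\rfloor=\lfloor N/144\rfloor$ passes. ■

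### 4.2 Weak Lower Bounds for i.i.d. Data

Now set $\lambda=1/16$ and let $0<s\le1/100$. Draw the $\mathbf z_i$ independently from

$$\mathbf z=\begin{cases}A:=(-1,2)&\text{with probability }1/24,\\ B:=(1,0)&\text{with probability }1/8,\\ (0,1/\kappa)&\text{with probability }5/6.\end{cases}\tag{3}$$

Call the examples of the last kind *vertical*. They have $\kappa=1-s$, and are then called $O$, except on a *tail* of total probability at most $1/1000$, where $\kappa\in[1-s/2,1)$. The tail is needed only in Section 4.3. Assumption **A1** holds with $R=\sqrt5$, and $\mathbf w=(1,1)$ has zero loss.

**Theorem 3** *Let $\epsilon\le1/6000$ and $\delta\le\epsilon$. Draw $n$ examples from (3) with $s=60\epsilon$ and no tail. With probability at least $1-Cne^{-c\epsilon n}$, where $c,C>0$ are absolute constants,*
$$T(\epsilon)>\frac1{7500\,\epsilon}.$$

In particular, the probability is at least $1-\epsilon$ once $n$ exceeds a constant multiple of $\epsilon^{-1}\log(1/\epsilon)$.

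The proof uses two lemmas about a deterministic class of samples. Call a sample *typical* if the following hold.

- **E1:** For each of the types $A$, $B$, $O$ and tail, and each $\theta\in[0,1]$, the count of that type among the first $\lfloor\theta n\rfloor$ examples is within $n/2000$ of $\theta n$ times its probability.
- **E2:** In every run of consecutive examples, $\#A-\#B<\lambda sn$.

By Hoeffding's inequality and a union bound, **E1** fails with probability at most $C_0ne^{-c_0n}$ for absolute constants $c_0,C_0>0$. From any starting position, $3^{\#A-\#B}$ is a nonnegative martingale of mean one. By the maximal inequality, **E2** fails with probability at most $n3^{-\lambda sn}$.

Write $\mathbf w=(u,t)$. The first lemma shows that accuracy requires $t$ to be close to one.

**Lemma 4** *On a typical sample, $J(u,t)-J^*>(1-t)/60$ whenever $t<1$.*

**Proof** Put $\gamma=\frac1{96}-\frac1{2000}>\frac1{120}$. By **E1**, the frequencies of $A$ and $B$ are at least $\frac\lambda2+\gamma$ and $\frac{3\lambda}2+\gamma$. Hence

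$$\begin{aligned}J(u,t)&\ge\tfrac\lambda2(u^2+t^2)+\big(\tfrac\lambda2+\gamma\big)(1+u-2t)+\big(\tfrac{3\lambda}2+\gamma\big)(1-u)\\&=\lambda+\tfrac\lambda2\big((u-1)^2+(t-1)^2\big)+2\gamma(1-t).\end{aligned}$$

Finally, $J^*\le J(1,1)=\lambda$. ■

Let $an$ and $bn$ be the numbers of copies of $A$ and $B$ currently in $S$. The optimality conditions for $\hat J$ are

$$\lambda u=\beta-\alpha,\qquad\lambda t=2\alpha+\omega,\tag{4}$$

with the following multipliers:

- $\alpha\in[0,a]$, and $\alpha=a$ if $u>2t-1$.
- $\beta\in[0,b]$, and $\beta=b$ if $u<1$.
- $\omega$ is a sum over the vertical examples in $S$. Each contributes $1/(n\kappa)$ if $t<\kappa$, zero if $t>\kappa$, and an intermediate amount if $t=\kappa$.

The second lemma shows that the first pass sorts the unused examples, which makes all later passes slow.

**Lemma 5** *On a typical sample with $\delta\le s/2$:*

*(i) Whenever $a\le0.03$, the iterate has $t\le1-s$.*

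*(ii) After the first pass, $a<0.028$, all tail examples are in $S$, and every copy of $A$ outside $S$ precedes every copy of $B$ outside $S$.*

*(iii) In later passes, $A$ is added only at iterates with $t\ge1-3s/2$.*

*(iv) If the last addition of $A$ in a later pass occurs at an iterate with $t\ge1-\sigma$, then $a$ grows by less than $\sigma/8+2/n$ in that pass.*

Here an addition occurs *at* the iterate that immediately precedes it. The proof is in Appendix B.

**Proof of Theorem 3** We may assume $sn\ge32$, since otherwise the claim is vacuous for a suitable $C$. The sample is typical with the stated probability. By parts (iii) and (iv) of Lemma 5, every pass after the first increases $a$ by less than $3s/16+2/n\le s/4$. By (ii), $a\le0.03$ throughout all passes $k\le1+1/(125s)$. By (i) and Lemma 4, every iterate in these passes has gap greater than $s/60=\epsilon$. ■

The empirical risks in Theorems 2 and 3 are maxima of eight affine functions. If qp-bmrm takes its cuts from these pieces, as SVM-Perf does, each non-optimal iterate supplies a new one. It therefore solves both problems exactly within eight iterations, although it keeps a coarser model.

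### 4.3 Strong Lower Bounds

**Theorem 6** *A nonincreasing function $h:(0,1]\to[0,\infty)$ is an SLB for SVM-Struct if and only if*
$$\int_0^1h(\epsilon)\,d\epsilon<\infty.$$
*When the integral is finite, the distribution can be taken in the plane, with $\lambda=1/16$ and $R=\sqrt5$.*

For example, $\epsilon^{-1}\log^{-p}(1/\epsilon)$ is a strong lower bound for small $\epsilon$ exactly when $p>1$. The rate $1/\epsilon$ is a weak lower bound but not a strong one.

**Proof** *Necessity.* Let $h$ be an SLB and take $\delta=0$. For any finite set of sufficiently large integers $j$, some sample satisfies $T(2^{-j})\ge h(2^{-j})$ for all of them at once. Since $T$ is nonincreasing, the sum of $2^{-j-1}h(2^{-j})$ over this set is at most $\int_0^\infty T$. Theorem 1(b) bounds this integral independently of the sample. Hence $\sum_j2^{-j}h(2^{-j})<\infty$, which for monotone $h$ is equivalent to integrability.

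*Sufficiency.* Use (3) with $s=1/100$. Put

$$\sigma_j=2^{-j},\qquad\kappa_j=1-\sigma_j,\qquad p_j=\sigma_j\big(1+h(\sigma_j/120)\big).$$

The $p_j$ are summable. Choose $j_0$ with $\sigma_{j_0}\le s/2$ and $\sum_{j\ge j_0}p_j\le1/1000$. Let the tail give probability $p_j$ to $(0,1/\kappa_j)$ for each $j\ge j_0$.

Given a small $\epsilon$, choose $j\ge j_0$ with $\sigma_j/120\le\epsilon\le\sigma_j/60$. Let $\hat p_i$ be the empirical frequency of $(0,1/\kappa_i)$. With probability tending to one, the sample is typical and $\hat p_j\ge p_j/2$. Assume this, and assume $n\ge16/\sigma_j$. Define

$$F_j:=\sum_{i\ge j}\hat p_i/\kappa_i,\qquad D:=\lambda-2a.$$

The quantity $D$ never increases. After the first pass, Lemma 5(ii) and **E1** give $D>0.0065>F_j$.

By Lemma 4, an $\epsilon$ accurate iterate has $t>\kappa_j$. Then $\omega\le F_{j+1}$, and (4) yields

$$D<F_{j+1}+\lambda\sigma_j\le F_j-\frac{p_j}2+\frac{\sigma_j}{16}.\tag{5}$$

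It remains to show that $D$ falls this far only slowly. Consider a pass that ends with $D\le F_j-2/n$. It is not the first pass, so the whole tail is in $S$. If it adds a copy of $A$, then just before the last such addition we have $D\le F_j$ and $\alpha=a$. At that moment $t\ge\kappa_j$, since otherwise (4) would give $\lambda>\lambda t\ge2a+F_j$. By Lemma 5(iv), the whole pass decreases $D$ by less than $\sigma_j/4+4/n\le\sigma_j/2$.

The first pass of this kind starts with $D>F_j-2/n$, and all subsequent passes are of the same kind. To reach (5), these passes must decrease $D$ by more than

$$\frac{p_j}2-\frac{\sigma_j}{16}-\frac2n\ \ge\ \frac{p_j-\sigma_j}2.$$

Therefore $T(\epsilon)\ge p_j/\sigma_j-1=h(\sigma_j/120)\ge h(\epsilon)$. ■

## 5 An $O(\log(1/\epsilon)+\sqrt{N/n})$ Bound with Reshuffling

The lower bounds rely on the order being reused. We now let each pass of Algorithm 1 use a fresh uniformly random permutation.

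**Theorem 7** *For every binary training set satisfying **A1** and every $\delta\le\epsilon/2$, SVM-Struct with reshuffling has*
$$\mathbb E\,T(\epsilon)\le1+2\ln\Big(1+\frac2\epsilon\Big)+2\sqrt{\frac Nn}.$$

On the samples of Theorem 3 with $n\ge1/\epsilon$, this is at most $19+2\ln(1+2/\epsilon)$. Bounds of a similar form, with $N/n$ in place of its square root, are known for coordinate methods that sample with replacement [10, 11]. To handle permutations we use a leave-one-out argument in the spirit of the sampling lemma of [12].

**Proof** For a working set $S$, let $\mathbf w_S$ minimize $\hat J$, and put

$$G(S):=J^*-\hat J(\mathbf w_S)+\epsilon/2\ \in\ [\epsilon/2,\ 1+\epsilon/2].$$

Define $f_i(S):=\ell_i(\mathbf w_S)/(nG(S))$ if $i\notin S$ and $\ell_i(\mathbf w_S)>\delta$, and $f_i(S):=0$ otherwise. Since $\frac1n\sum_{i\notin S}\ell_i(\mathbf w_S)=J(\mathbf w_S)-\hat J(\mathbf w_S)$ and $\delta\le\epsilon/2$,

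$$\sum_if_i(S)\ge1\quad\text{whenever $\mathbf w_S$ is not $\epsilon$ accurate.}\tag{6}$$

Charge $f_i(S)$ whenever example $i$ is visited in state $S$. Only additions are charged. We bound the total charge from above, and then its expectation from below.

Suppose an example with loss $v$ is added at charge $f=v/(nG)$, and $G$ becomes $G'$. By strong convexity,

$$G-G'\ge\min_{r\ge0}\Big\{\frac\lambda2r^2+\frac1n[v-Rr]_+\Big\}\ge\min\Big\{\frac v{2n},\frac{\lambda v^2}{2R^2}\Big\}.$$

If the first term is the smaller, then $f\le2\ln(G/G')$. These charges sum to at most $2\ln(1+2/\epsilon)$. Otherwise $f^2\le\frac{2R^2}{\lambda n^2}\big(\frac1{G'}-\frac1G\big)$. The squares of these charges sum to at most $4N/n^2$, and there are at most $n$ of them. By Cauchy–Schwarz they sum to at most $2\sqrt{N/n}$.

For the lower bound, generate the order of pass $k$ by visiting example $i$ at an independent uniform time $\tau_i\in[0,1]$. Let $S(\tau)$ be the working set just before time $\tau$. Let $S^i(\tau)$ be the working set that would result if this visit to $i$ were omitted. The process $S^i$ is independent of $\tau_i$, and $S(\tau_i)=S^i(\tau_i)$.

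If $f_i(S(\tau))>0$, then $i$ has not been added, so its visit has had no effect and $S(\tau)=S^i(\tau)$. Consequently

$$\mathbb E f_i(S(\tau_i))=\mathbb E\int_0^1f_i(S^i(\tau))\,d\tau\ \ge\ \mathbb E\int_0^1f_i(S(\tau))\,d\tau.$$

Summing over $i$ and using (6), the expected charge in pass $k$ is at least $\Pr[T(\epsilon)>k]$. Summing over $k\ge1$, the expected total charge is at least $\mathbb E\,T(\epsilon)-1$. ■

## 6 Outlook and Conclusion

The $\Omega(1/\epsilon)$ bound of [3] extends to the $n$-slack method with exact inner solves, two classes, two dimensions and bounded, separable i.i.d. data. Theorem 1 shows that it cannot be raised, and Theorem 6 shows exactly how much of it one distribution can retain. Theorem 7 shows that on large binary training sets, reshuffling reduces the number of passes to a logarithm.

Our i.i.d. construction fixes $\lambda$ and $R$. We do not know whether the full bound $\Omega(R^2/(\lambda\epsilon))$ of Theorem 2 holds for i.i.d. samples as $\lambda\to0$. The proof of Theorem 7 uses the fact that an added example is modeled exactly, so it does not cover structured losses. Our results also do not cover implementations that delay re-solving or discard cuts, nor the questions about qp-bmrm raised in [3].

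## References

[1] T. Joachims. Training linear SVMs in linear time. In *KDD*, 2006.

[2] C. H. Teo, S. V. N. Vishwanathan, A. J. Smola, and Q. V. Le. Bundle methods for regularized risk minimization. *J. Mach. Learn. Res.*, 11:311–365, 2010.

[3] X. Zhang, A. Saha, and S. V. N. Vishwanathan. Lower bounds on rate of convergence of cutting plane methods. In *NIPS*, 2010.

[4] A. Saha, X. Zhang, and S. V. N. Vishwanathan. Lower bounds for BMRM and faster rates for training SVMs. arXiv:0909.1334, 2009.

[5] I. Tsochantaridis, T. Joachims, T. Hofmann, and Y. Altun. Large margin methods for structured and interdependent output variables. *J. Mach. Learn. Res.*, 6:1453–1484, 2005.

[6] T. Joachims, T. Finley, and C.-N. J. Yu. Cutting-plane training of structural SVMs. *Machine Learning*, 77(1):27–59, 2009.

[7] R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, 185, 2021.

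[8] C.-P. Lee and S. J. Wright. Random permutations fix a worst case for cyclic coordinate descent. *IMA J. Numer. Anal.*, 39(3), 2019.

[9] I. Safran and O. Shamir. How good is SGD with random shuffling? In *COLT*, 2020.

[10] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *J. Mach. Learn. Res.*, 14:567–599, 2013.

[11] S. Lacoste-Julien, M. Jaggi, M. Schmidt, and P. Pletscher. Block-coordinate Frank-Wolfe optimization for structural SVMs. In *ICML*, 2013.

[12] B. Gärtner and E. Welzl. A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete Comput. Geom.*, 25, 2001.

# Supplementary Material

## A Proof of Theorem 1

Let $m_k$ be the minimum of $\hat J$ after pass $k$, so that $m_0=0$, and put $r_k:=\sqrt{2(m_k-m_{k-1})/\lambda}$. Let $\mathbf w'$ be any iterate at which an example is visited in pass $k$, and let $\hat J'$ be the model it minimizes. Models only increase, so

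$$m_k\ge\hat J'(\mathbf w_k)\ge m_{k-1}+\frac\lambda2\|\mathbf w_k-\mathbf w'\|^2.$$

Thus $\|\mathbf w_k-\mathbf w'\|\le r_k$. By **A1** and optimality, every iterate also has norm at most $R/\lambda$.

**(a)** After example $i$ is visited at $\mathbf w'$, its model satisfies $\ell_i(\mathbf w')-\hat\ell_i(\mathbf w')\le\delta$. The function $\ell_i-\hat\ell_i$ is $2R$-Lipschitz. Therefore

$$J(\mathbf w_k)-m_k\le\delta+2R\min\{r_k,\ 2R/\lambda\}.$$

Put $G_k:=J^*-m_k+\epsilon/2$ and $\eta:=\lambda/(8R^2)$. If $\mathbf w_k$ is not $\epsilon$ accurate, the last display gives $G_k\le2R\min\{r_k,2R/\lambda\}$. Equivalently, $G_{k-1}-G_k\ge\eta G_k^2$ and $\eta G_k\le1/2$. Hence

$$\frac1{G_k}-\frac1{G_{k-1}}\ge\frac{\eta}{1+\eta G_k}\ge\frac\lambda{12R^2}.$$

Since $1/G_k$ is nondecreasing and at most $2/\epsilon$, this can happen for at most $24N$ passes.

**(b)** An example outside $S$ after pass $k$ had zero loss when it was visited in that pass. Its loss at $\mathbf w_k$ is thus at most $Rr_k$. In particular,

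$$J(\mathbf w_k)-J^*\le J(\mathbf w_k)-m_k\le Rr_k.$$

Let $\nu_{k+1}$ be the fraction of examples added in pass $k+1$. Evaluating the new model at $\mathbf w_k$ gives $m_{k+1}\le m_k+\nu_{k+1}Rr_k$, so

$$r_{k+1}\le\sqrt{2R\nu_{k+1}r_k/\lambda}\le\frac{r_k}2+\frac{R\nu_{k+1}}\lambda.$$

We have $\sum_k\nu_k\le1$, and $r_1\le\sqrt{2/\lambda}$ because $m_1\le J(\mathbf 0)=1$. Summing yields $\sum_{k\ge1}r_k\le2\sqrt{2/\lambda}+2R/\lambda$. Together with $J(\mathbf w_0)-J^*\le1$, this proves the second inequality. The first follows by integrating $T(\epsilon)\le\#\{k\ge0:J(\mathbf w_k)-J^*>\epsilon\}$ over $\epsilon$. ■

## B Proof of Lemma 5

Put $X:=(b-a)/\lambda$. Adding $B$ raises $X$ by $1/(\lambda n)$, and adding $A$ lowers it by the same amount. The first equation of (4) gives

$$u<1\ \Rightarrow\ X\le u,\qquad\qquad u>2t-1\ \Rightarrow\ X\ge u.\tag{7}$$

An example is added only if its loss is positive. Hence

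$$B\text{ is added only if }X<1,\qquad A\text{ is added only if }X>2t-1.\tag{8}$$

In particular, $X\le1+1/(\lambda n)$ at all times.

**Part (i).** If $t>1-s$, only tail examples contribute to $\omega$. By **E1**, $\omega\le0.0015/0.995<0.0016$. With $a\le0.03$, equation (4) gives $\lambda t<0.0616<\lambda(1-s)$, a contradiction.

**Part (iii).** We prove the claim for all visits after position $n/12$ of the first pass. Let $\bar\omega$ be the sum of $1/(n\kappa)$ over the vertical examples in $S$. The quantity $2a+\bar\omega$ never decreases, and by (4) it is always at least $\lambda t$.

By **E1**, the first $\lfloor n/12\rfloor$ examples contain more than $\lambda n$ copies of $O$. If all of them are added, then $\bar\omega\ge\lambda$. If one is skipped, then at that moment $t\ge(1-s)(1-\delta)\ge1-3s/2$. In either case, from then on

$$2a+\bar\omega\ge\lambda(1-3s/2).$$

Now suppose $A$ is added at an iterate with $t<1-s$. Then $A$ and all vertical examples have positive loss, so $\lambda t=2a+\bar\omega$. Thus $t\ge1-3s/2$, as claimed.

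**Part (ii).** By the claim just proved and (8), adding $A$ after position $n/12$ requires $X>1-3s\ge0.97$, and so $b>0.06$. Up to position $11n/24$ of the first pass, **E1** gives $b\le11/192+1/2000<0.06$. Hence no copy of $A$ at a position in $(n/12,\,11n/24]$ is added in that pass. Applying **E1** to three prefixes shows that the pass ends with

$$a\le\frac1{24}\cdot\frac58+\frac3{2000}<0.028.$$

By (i), $t\le1-s$ throughout the first pass. Every tail example then has loss at least $1-\frac{1-s}{1-s/2}>s/2\ge\delta$ when visited, and is added.

Next consider the examples skipped in this pass.

- If $A$ is skipped, then $u\le2t-1+\delta\le1-3s/2$, and (7) gives $X\le1-3s/2$.
- If $B$ is skipped, then $u\ge1-s/2>2t-1$, and (7) gives $X\ge1-s/2$.

Suppose a skipped $A$ comes after a skipped $B$, and take the last skipped $B$ before it. Between these two visits every copy of $B$ is added, yet $X$ falls by at least $s$. This run of examples has $\#A-\#B\ge\lambda sn$, contrary to **E2**.

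**Part (iv).** By (ii), all additions of $A$ in a later pass precede all additions of $B$ in that pass. Suppose $j$ copies of $A$ are added. Just before the last one,

$$1-2\sigma\le2t-1<X\le1+\frac1{\lambda n}-\frac{j-1}{\lambda n},$$

where the strict inequality is (8). Hence $j/n<2\lambda\sigma+2/n=\sigma/8+2/n$. ■
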